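# A Dichotomy Concerning Uniform Ergodic Theorems for Group Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel used Rokhlin towers to show that the entropy condition of Vapnik and Chervonenkis does not imply a uniform ergodic theorem. We determine how far his counterexample extends, for lazy symmetric random walk averages along ergodic actions of finitely generated groups. If the action is not strongly ergodic, there are counterexamples whose index on the ball of radius $n$ grows arbitrarily slowly. If it is strongly ergodic, the index of every counterexample grows at least exponentially in $n$, in probability. Thus the entropy condition, normalized by the radius, is sufficient for all ergodic actions of a group exactly when the group has Kazhdan's property (T). For essentially free Ramanujan actions of free groups, the least possible index of a counterexample has the order of the size of the ball.

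**Key Words:** Uniform ergodic theorem, Vapnik-Chervonenkis entropy, strong ergodicity, property (T), Ramanujan action.

## 1 Introduction

A uniform ergodic theorem asserts that averages along an orbit converge uniformly over a class of sets. For independent samples, Vapnik and Chervonenkis (1971) showed that uniform convergence occurs exactly when the class cuts $e^{o(n)}$ subsets out of the first $n$ sample points. Talagrand (1987) gave a second criterion, in terms of shattering. Nobel (1995) proved that neither criterion is sufficient along orbits. For any invertible ergodic transformation of a non-atomic space, he built a countable class for which uniform convergence fails, although the class cuts at most $n^2+2n$ subsets out of each orbit segment of length $n$.

His construction rests on the Rokhlin lemma, and hence on the amenability of $\mathbb Z$. We ask how far the bound $n^2+2n$ can be lowered, and what remains of the example when towers are not available.

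Throughout, a finitely generated group $\Gamma$ acts ergodically, by measure-preserving Borel bijections, on a standard non-atomic probability space $(\mathcal X,\mathcal S,P)$. Fix a symmetric probability $\mu$ on $\Gamma$ whose support is finite and generates $\Gamma$, and which is lazy in the sense that $\mu(e)\ge 1/2$. The support $B_n$ of the convolution power $\mu^{*n}$ is the ball of radius $n$ in the associated word metric. A non-empty countable class $\mathcal C\subseteq\mathcal S$ satisfies the *uniform ergodic theorem* if

$$D_n(x)=\sup_{C\in\mathcal C}\Big|\sum_{g}\mu^{*n}(g)I_C(gx)-P(C)\Big|\to0\quad\text{for a.e. }x. \tag{1}$$

Let $\Delta_n(x)$ be the number of subsets that $\mathcal C$ cuts out of $B_nx$. The *entropy condition* is

$$\frac1n\log\Delta_n\to0\quad\text{in probability.} \tag{2}$$

The normalization is by the radius. For $\Gamma=\mathbb Z$ the radius is comparable to the sample size, and (2) is the condition studied by Nobel.

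Earlier positive results for dependent samples are mainly of two kinds. Nobel and Dembo (1993), Yu (1994), and Peškir and Yukich (1994) assume absolute regularity, which an orbit in a non-atomic space does not have. Adams and Nobel (2010) and van Handel (2013) allow every ergodic process, but they impose distribution-free conditions on the class, such as finite VC dimension. In related work, Adams and Nobel (2014) characterized the classes that satisfy a uniform mean ergodic theorem under every ergodic transformation. For non-amenable groups, Lubotzky, Phillips and Sarnak (1986) used a spectral gap to bound the discrepancy of orbits over spherical caps. We know of no earlier result for non-amenable actions that derives uniform convergence from the observed counts $\Delta_n$ alone.

It is shown below that (2) implies (1) for all countable classes if and only if the action is strongly ergodic. When it is not, the polynomial in Nobel's example can be replaced by any sequence tending to infinity, almost surely for large $n$. This is the easy direction. The main result is the lower bound: for a strongly ergodic action, with or without a spectral gap, there is a $c>0$ such that every class violating (1) has $\Delta_n>e^{cn}$ with probability tending to one.

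The lower bound is sharp in two senses. Exponential growth is attained for all essentially free actions of finitely generated discrete subgroups of $SL_m(\mathbb R)$. For the lazy simple random walk and an essentially free Ramanujan action of a free group, the threshold is determined up to a constant: $\Delta_n=o(|B_n|)$ implies (1), and $\Delta_n\le4|B_n|$ does not.

## 2 Preliminaries

For a finite set $S\subseteq\mathcal X$, the sets $C\cap S$ with $C\in\mathcal C$ are the *traces* of $\mathcal C$ on $S$. Their number is the *index* $\Delta^{\mathcal C}(S)$, so that $\Delta_n(x)=\Delta^{\mathcal C}(B_nx)$. A finite set is *shattered* if all its subsets are traces. An infinite set is shattered if all its finite subsets are.

We write $E$ for integration against $P$, and $\|\cdot\|$ for the norm of real $L^2(P)$ and for the corresponding operator norm. The projection onto the constants is $\Pi f=Ef$. A *weight* is a finitely supported function $\nu:\Gamma\to\mathbb R$ with $\sum_g\nu(g)=1$. It may take negative values, and $\|\nu\|_1=\sum_g|\nu(g)|$. Put

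$$A_\nu f(x)=\sum_g\nu(g)f(gx),\qquad D_\nu=\sup_{C\in\mathcal C}|A_\nu I_C-P(C)|.$$

The operator $A=A_\mu$ is self-adjoint with spectrum in $[0,1]$, and

$$\mathcal E(f):=\langle f,f-Af\rangle=\frac12\sum_g\mu(g)\|f\circ g-f\|^2 .$$

By ergodicity, $A$ fixes only the constants. The theorem of Stein (1961) on non-negative definite Markov operators then gives $A^mf\to Ef$ a.e. for each $f\in L^2(P)$.

Define
$$\delta(\mathcal C)=\inf_n ED_n .$$
Since $D_{m+n}\le A^mD_n$, we have $\limsup_m D_m\le\delta(\mathcal C)$ a.e. Together with bounded convergence, this shows that (1) holds if and only if $\delta(\mathcal C)=0$.

A sequence of sets $H_k\in\mathcal S$ is *asymptotically invariant* if $P(gH_k\triangle H_k)\to0$ for every $g\in\Gamma$. The action is *strongly ergodic* if every such sequence satisfies $P(H_k)(1-P(H_k))\to0$. It has a *spectral gap* if $\|A-\Pi\|<1$. A spectral gap implies strong ergodicity, but the converse is false (Schmidt (1981)). The following theorem is from Connes and Weiss (1980) and Schmidt (1981).

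**Theorem A (Connes and Weiss; Schmidt)** *A countably infinite group has property (T) if and only if all of its ergodic measure-preserving actions on standard non-atomic probability spaces are strongly ergodic. It is amenable if and only if none of them is.*

Marrakchi (2018) showed that strong ergodicity does imply the local form of spectral gap introduced by Boutonnet, Ioana and Salehi Golsefidy (2017).

**Theorem B (Marrakchi)** *If the action is strongly ergodic, there are a set $Y\in\mathcal S$ with $P(Y)>0$, a finite set $L\subseteq\Gamma$, and a constant $\kappa$ such that*
$$\|I_Yf\|\le\kappa\sum_{g\in L}\|I_Y\cdot(f\circ g-f)\|$$
*for every $f\in L^2(P)$ with $\int_Yf\,dP=0$.*

## 3 A Dichotomy

**Theorem 1**

*a. Suppose that the action is not strongly ergodic, and let $\phi(n)\to\infty$. There is a countable class $\mathcal C$ such that, for almost every $x$,*

- *$D_\nu(x)\ge1/2$ for every weight $\nu$,*
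- *$\Delta_n(x)\le\phi(n)$ for all sufficiently large $n$, and*
- *$\mathcal C$ shatters no infinite subset of the orbit $\Gamma x$.*

*b. Suppose that the action is strongly ergodic. There is a constant $c>0$, depending only on the action and on $\mu$, such that*
$$P\{\Delta_n\le e^{cn}\}\to0$$
*for every countable class $\mathcal C$ for which (1) fails.*

Part a applies to ordinary time averages when $\Gamma=\mathbb Z$, so it contains the three conclusions of Nobel's theorem. Combining the two parts with Theorem A gives the following.

**Corollary 1** *Condition (2) implies (1) for every countable class if and only if the action is strongly ergodic. For an infinite finitely generated group, this implication holds for all ergodic actions on standard non-atomic spaces if and only if the group has property (T). It holds for none of them if and only if the group is amenable.* □

Symmetrization, the usual route from the index to uniform convergence, is not available along an orbit. The proof of part b uses linear algebra instead. Few traces on a sample force the indicators of the class to have low rank on that sample. Proposition 1 uses an operator norm bound to turn low rank on typical samples into low rank on most of the space. Proposition 2 obtains the required bound from strong ergodicity.

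We need a lemma on radial isotropic position, versions of which are due to Tyler (1987), Barthe (1998) and Forster (2002). For the form below, see Hopkins *et al.* (2020), or Section 2 of Diakonikolas, Kane and Tzamos (2021).

**Lemma A** *Let $Q$ be a finitely supported probability on $\mathbb R^d\setminus\{0\}$. Suppose that $Q(W)<\dim W/d$ for every subspace $W$ with $0<\dim W<d$. Then there is an invertible linear map $\Lambda$ such that*
$$\int\frac{(\Lambda v)(\Lambda v)^{T}}{|\Lambda v|^2}\,dQ(v)=\frac1d\,\mathrm{Id}.$$

The idea of combining this position with an operator norm to bound a rank is Forster's. Diakonikolas, Kane and Tzamos also decompose a distribution into pieces to which the lemma applies.

For a bounded operator $R$ on $L^2(P)$, define
$$\|R\|_*=\sup\ E\max_{i}|Rf_i|,$$
where the supremum is over all finite families of functions with $|f_i|\le1$.

**Proposition 1** *Let $\nu$ be a weight supported in a finite set $L$, and suppose that $A_\nu=\Pi+R+U$ for bounded operators $R$ and $U$. Then for every countable class $\mathcal C$ and every $N\ge1$,*
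$$P\{x:\Delta^{\mathcal C}(Lx)\le N\}\cdot ED_\nu\ \le\ 8\,\|\nu\|_1\big(\|R\|_*+\|U\|\sqrt N\big).$$

**Proof:** Passing to a subclass does not increase the index. By monotone convergence we may therefore assume that $\mathcal C=\{C_1,\dots,C_m\}$ is finite. Let $p=P\{x:\Delta^{\mathcal C}(Lx)\le N\}$, let $M=\lfloor N\rfloor+1$, and define
$$w(y)=(1,I_{C_1}(y),\dots,I_{C_m}(y))\in\mathbb R^{m+1}\setminus\{0\}.$$
After removing an invariant null set, we may assume that each value of $w$ has positive probability.

*Step 1: a normalization.* Set $V_0=\{0\}$. As long as $P\{w\in V_{i-1}\}<1$, let $\sigma_i>0$ be the maximum of
$$\frac{P\{w\in V\setminus V_{i-1}\}}{\dim(V/V_{i-1})}$$
over subspaces $V\supsetneq V_{i-1}$, and let $V_i$ be a maximizer of least dimension. The maximum exists because the ratio takes finitely many values. The procedure stops at some $V_k$.

Write $d_i=\dim(V_i/V_{i-1})$ and $X_i=\{w\in V_i\setminus V_{i-1}\}$. The sets $X_i$ partition $\mathcal X$, and $P(X_i)=\sigma_id_i$. The subspace $V_{i+1}$ was a candidate at step $i$, where its ratio was a weighted mean of $\sigma_i$ and $\sigma_{i+1}$. Hence $\sigma_1\ge\dots\ge\sigma_k$.

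Since $V_i$ has least dimension, the conditional law on $X_i$ of $w$ modulo $V_{i-1}$ satisfies the hypothesis of Lemma A. So there is a linear map $\Lambda_i:V_i\to\mathbb R^{d_i}$, with kernel $V_{i-1}$, such that the unit vectors
$$u(y)=\Lambda_iw(y)/|\Lambda_iw(y)|,\qquad y\in X_i,$$
satisfy $\int_{X_i}uu^T\,dP=\sigma_i\,\mathrm{Id}$. Regard $u$ as a map from $\mathcal X$ to the orthogonal sum of the spaces $\mathbb R^{d_i}$. The matrix $\Sigma=E\,uu^T$ has trace one, and its eigenvalues are the $\sigma_i$, each repeated $d_i$ times.

Let $S\subseteq\mathcal X$ be finite, and let $W$ be the span of $w(S)$. The matrix with columns $w(y)$, $y\in S$, has at most $\Delta^{\mathcal C}(S)+1$ distinct rows, so $\dim W\le\Delta^{\mathcal C}(S)+1$. The set $u(S\cap X_i)$ lies in $\Lambda_i(W\cap V_i)$, whose dimension is $\dim(W\cap V_i)-\dim(W\cap V_{i-1})$. Summing over $i$ gives
$$\dim\operatorname{span}u(S)\le\Delta^{\mathcal C}(S)+1. \tag{3}$$

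*Step 2: the small eigenvalues.* Let $\tau$ be the sum of all but the $M$ largest eigenvalues of $\Sigma$, with $\tau=0$ if there are at most $M$ eigenvalues. Consider the orthogonal projections $\pi$ onto subspaces spanned by at most $M$ values of $u$. There are finitely many of them. For each one put $f_\pi=u^T\pi u$. Then $0\le f_\pi\le1$ and
$$Ef_\pi=\operatorname{tr}(\pi\Sigma)\le1-\tau .$$

If $\Delta^{\mathcal C}(Lx)\le N$, then by (3) some $f_\pi$ equals one on all of $Lx$, and so $A_\nu f_\pi(x)=1$. For almost every such $x$ it follows that
$$\tau\le\max_\pi|Rf_\pi(x)|+\max_\pi|Uf_\pi(x)| .$$

In coordinates, $f_\pi=\sum_{a,b}\pi_{ab}u_au_b$ and $\sum_{a,b}\pi_{ab}^2\le M$. The Cauchy-Schwarz inequality gives
$$E\max_\pi|Uf_\pi|\le\sqrt M\Big(\sum_{a,b}\|U(u_au_b)\|^2\Big)^{1/2}\le\|U\|\sqrt M,$$
because $\sum_{a,b}(u_au_b)^2=1$. Therefore
$$p\,\tau\le\|R\|_*+\|U\|\sqrt M. \tag{4}$$

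*Step 3: a large set of low rank.* Let $j$ be the largest index with $\dim V_j\le2M$, and let $F=\{w\in V_j\}$. We claim that $P(F^c)\le2\tau$. This is clear if $j=k$.

Otherwise, list the eigenvalues of $\Sigma$ in non-increasing order, block by block. Block $j+1$ ends at a position greater than $2M$, so at least half of its entries come after position $M$. All entries of later blocks come after position $M$. Thus $\tau\ge\frac12\sum_{i>j}\sigma_id_i=\frac12P(F^c)$, as claimed.

The functions $I_{C\cap F}$ are coordinates of the map $wI_F$, which takes values in $V_j$. They therefore span a subspace of $L^2(P)$ of dimension at most $2M$. If $\{e_i\}$ is an orthonormal basis of this subspace, then $|UI_{C\cap F}|\le(\sum_i(Ue_i)^2)^{1/2}$ a.e. for each $C$. Consequently
$$E\max_{C}|A_\nu I_{C\cap F}-P(C\cap F)|\le\|R\|_*+\|U\|\sqrt{2M}.$$
On the complement of $F$,
$$E\max_{C}|A_\nu I_{C\setminus F}-P(C\setminus F)|\le(\|\nu\|_1+1)P(F^c)\le4\|\nu\|_1\tau .$$

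Add these two bounds, multiply by $p$, and apply (4). As $\|\nu\|_1\ge1$ and $M\le2N$, we obtain
$$p\,ED_\nu\le\|\nu\|_1\big(5\|R\|_*+(2+4\sqrt2)\|U\|\sqrt N\big),$$
which implies the assertion. □

If the action has a spectral gap $\lambda=\|A-\Pi\|<1$, we may take $\nu=\mu^{*n}$ and $R=0$. This gives
$$P\{\Delta_n\le N\}\cdot ED_n\le8\lambda^n\sqrt N ,$$
so part b of the theorem holds with any $c<2\log(1/\lambda)$.

Without a gap, $\|A^n-\Pi\|=1$ for all $n$, because the walk can be trapped for a long time in sets of small measure. The next proposition moves the effect of such traps into the term $R$.

**Proposition 2** *Suppose that the action is strongly ergodic. There is an $\eta>0$ with the following property. For every $\epsilon>0$ there is a constant $K$ such that, for all sufficiently large $n$,*
$$A^n=\Pi+R_n+U_n,\qquad\|R_n\|_*\le3\epsilon,\qquad\|U_n\|\le Ke^{-\eta n}.$$

**Proof:** *Step 1: two consequences of strong ergodicity.* The first is that
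$$\gamma_l:=\sup_{|f|\le1}\|A^lf-Ef\|\to0\quad\text{as }l\to\infty. \tag{5}$$

Suppose not. Then along a subsequence there are functions $h_l=A^lf_l$, with $|f_l|\le1$, whose variances are bounded away from zero. We have $\mathcal E(h_l)\le\max_{0\le t\le1}t^{2l}(1-t)\to0$. Writing $H_{l,s}=\{h_l>s\}$, we get
$$\int_{-1}^1\sum_{g\in B_1}P(g^{-1}H_{l,s}\triangle H_{l,s})\,ds=\sum_{g\in B_1}E|h_l\circ g-h_l|\to0 .$$
Along a further subsequence, $(H_{l,s})_l$ is therefore asymptotically invariant for almost every $s$. Strong ergodicity and bounded convergence yield
$$\operatorname{Var}(h_l)\le\iint|h_l(x)-h_l(y)|\,dP(x)\,dP(y)=2\int_{-1}^1P(H_{l,s})(1-P(H_{l,s}))\,ds\to0.$$
This contradiction proves (5).

For the second consequence, take $Y$ from Theorem B and put $b=P(Y)$. Every $g\in\Gamma$ is a product of elements of $B_1$, so $\|f\circ g-f\|^2$ is at most a constant, depending on $g$, times $\mathcal E(f)$. Applying Theorem B to $f-b^{-1}\langle f,I_Y\rangle$, we find an $a>0$ such that
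$$a\|I_Yf\|^2\le\mathcal E(f)+\frac ab\langle f,I_Y\rangle^2\qquad\text{for all }f\in L^2(P).$$
Since $t^2(1-t)\le1-t^2$ on $[0,1]$, we have $\mathcal E(Af)\le\|f\|^2-\|Af\|^2$. Replacing $f$ by $Af$ above gives
$$(1+a)\|I_YAf\|^2+\|I_{Y^c}Af\|^2\le\|f\|^2+\frac ab\langle Af,I_Y\rangle^2. \tag{6}$$
Set $\eta=\frac b4\log(1+a)$. This does not depend on $\epsilon$.

*Step 2: good paths.* Let $Z_0$ have law $P$, and let $Z_{t+1}=g_{t+1}Z_t$, where the $g_t$ are i.i.d. with law $\mu$ and independent of $Z_0$. This Markov chain is stationary, reversible and ergodic, with transition operator $A$. Let $v(s,t)$ be the number of $i$ with $s<i\le t$ and $Z_i\in Y$.

By reversibility and Birkhoff's theorem there is an integer $k_0\ge 0$, depending on $\epsilon$ but not on $n$, such that the event
$$\Omega=\{v(s,n)\ge\tfrac b2(n-s)-k_0\ \text{ for all }0\le s\le n\}$$
has probability at least $1-\epsilon$. Fix $n$, and define the operator
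$$Gf(x)=\mathbb E[f(Z_n)I_\Omega\mid Z_0=x].$$
If $|f|\le1$, then $|(A^n-G)f(x)|\le\mathbb P(\Omega^c\mid Z_0=x)$. Hence $\|A^n-G\|_*\le\epsilon$.

*Step 3: an inequality for $G^*$.* We prove an estimate in the spirit of Lasota and Yorke (1973), by keeping track of the number $k$ of visits to $Y$ that are still to come. For $0\le t\le n$, let $J_t$ be the set of integers $k$ with
$$\max\{0,\tfrac b2(n-t)-k_0\}\le k\le n-t.$$
For every integer $k$, let
$$\Omega_{t,k}=\{k+v(s,t)\in J_s\ \text{ for all }0\le s\le t\}.$$
Given $f\in L^2(P)$, define $f_{t,k}\in L^2(P)$ by
$$f_{t,k}(Z_t)=\mathbb E[f(Z_0)I_{\Omega_{t,k}}\mid Z_t].$$

Then $f_{t,k}=0$ for $k\notin J_t$, and $f_{0,k}=f$ for $k\in J_0$. Also $J_n=\{0\}$ and $\Omega_{n,0}=\Omega$, so $f_{n,0}=G^*f$.

For $k\in J_{t+1}$, the event $\Omega_{t+1,k}$ agrees with $\Omega_{t,k+1}$ when $Z_{t+1}\in Y$, and with $\Omega_{t,k}$ otherwise. The Markov property and reversibility give
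$$f_{t+1,k}=I_Y\,Af_{t,k+1}+I_{Y^c}\,Af_{t,k}\qquad(k\in J_{t+1}).$$
The two terms are orthogonal. Put $\Phi_t=\sum_{k\in J_t}(1+a)^{-k}\|f_{t,k}\|^2$. By (6),
$$\begin{aligned}\Phi_{t+1}&\le\sum_{k\in J_t}(1+a)^{-k}\Big((1+a)\|I_YAf_{t,k}\|^2+\|I_{Y^c}Af_{t,k}\|^2\Big)\\&\le\Phi_t+\frac ab\sum_{k\in J_t}(1+a)^{-k}\langle Af_{t,k},I_Y\rangle^2 .\end{aligned}$$
Here $\langle Af_{t,k},I_Y\rangle=\langle f,\psi_{t,k}\rangle$, where the function
$$\psi_{t,k}(x)=\mathbb P(\Omega_{t,k},\ Z_{t+1}\in Y\mid Z_0=x)$$
takes values in $[0,1]$ and does not depend on $f$.

With $K_1=(1+a)^{k_0+1}/a$, summation of a geometric series shows that
$$\sum_{k\in J_t}(1+a)^{-k}\le K_1e^{-2\eta(n-t)}. \tag{7}$$
Iterating the inequality for $\Phi_t$, we obtain
$$\|G^*f\|^2\le K_1e^{-2\eta n}\|f\|^2+\frac ab\sum_{t<n}\sum_{k\in J_t}(1+a)^{-k}\langle f,\psi_{t,k}\rangle^2. \tag{8}$$

*Step 4: the decomposition.* Let $Q$ be the orthogonal projection onto the span of the functions $\psi_{t,k}$ appearing in (8). Let $\{e_i\}$ be an orthonormal basis of this span, which has at most $(n+1)^2$ elements. Applying (8) to functions in the kernel of $Q$ gives
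$$\|(\mathrm{Id}-Q)G\|=\|G^*(\mathrm{Id}-Q)\|\le\sqrt{K_1}\,e^{-\eta n}.$$

Next apply (8) to each $e_i$ and sum. By (7) and the bound $\|\psi_{t,k}\|\le1$,
$$\sum_i\|G^*e_i\|^2\le K_1(n+1)^2e^{-2\eta n}+\frac{aK_1}{b(e^{2\eta}-1)}\le K_2^2,$$
where $K_2$ does not depend on $n$. Now $QGf(x)=\langle h_x,f\rangle$, where $h_x=\sum_ie_i(x)G^*e_i$, and
$$\int\|h_x\|^2\,dP(x)=\sum_i\|G^*e_i\|^2\le K_2^2.$$

Use (5) to fix $l$ with $K_2\gamma_l\le\epsilon$, and put $W=A^l-\Pi$. Then
$$A^{n+l}-\Pi=A^nW=(A^n-G)W+QGW+(\mathrm{Id}-Q)GW .$$
If $|f|\le1$, then $|Wf|\le2$ and $\|Wf\|\le\gamma_l$. It follows that
$$\|(A^n-G)W\|_*\le2\epsilon,\qquad\|QGW\|_*\le K_2\gamma_l\le\epsilon.$$
Let $R_{n+l}$ be the sum of these two operators, and let $U_{n+l}=(\mathrm{Id}-Q)GW$. Since $\|W\|\le1$, the proposition holds with $K=\sqrt{K_1}\,e^{\eta l}$. □

**Proof of Theorem 1:** For part b, take $c=\eta$. Propositions 1 and 2, with $N=e^{\eta n}$, show that for each $\epsilon>0$ and all large $n$,
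$$\delta(\mathcal C)\,P\{\Delta_n\le e^{\eta n}\}\le8\big(3\epsilon+Ke^{-\eta n/2}\big).$$
If (1) fails, then $\delta(\mathcal C)>0$. Let $n\to\infty$ and then $\epsilon\to0$.

For part a, choose $n_1<n_2<\cdots$ such that $\phi(n)\ge k+2$ whenever $n\ge n_k$. There is an asymptotically invariant sequence whose measures converge to some $p\in(0,1)$. Choose a subsequence $C_1,C_2,\dots$ with
$$P\{x:I_{C_k}\text{ is not constant on }B_{n_k}x\}\le2^{-k},$$
and let $\mathcal C=\{C_k:k\ge1\}$. By the Borel-Cantelli lemma, for almost every $x$ there is a $k(x)\ge1$ such that $I_{C_k}$ is constant on $B_{n_k}x$ for all $k>k(x)$.

Suppose that $k\ge k(x)$ and $n_k\le n<n_{k+1}$. Each $C_i$ with $i>k$ has empty or full trace on $B_nx$, so $\Delta_n(x)\le k+2\le\phi(n)$.

Any two points of $\Gamma x$ are separated by only finitely many $C_k$. Two points of an infinite shattered set would be separated by infinitely many, so $\Gamma x$ contains no such set.

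Finally, the sets $\limsup C_k$ and $\limsup C_k^c$ are invariant up to null sets. Their measures are at least $p$ and $1-p$, so by ergodicity both have measure one. For almost every $x$ and every weight $\nu$, it follows that $A_\nu I_{C_k}(x)$ takes each of the values $0$ and $1$ infinitely often. Thus $D_\nu(x)\ge\max\{p,1-p\}\ge1/2$. □

## 4 Counterexamples of Least Growth

The action is *essentially free* if almost every point has trivial stabilizer. The next theorem shows that the exponential order in Theorem 1b cannot be raised for a large family of such actions, including that of $SL_3(\mathbb Z)$ on the 3-torus.

**Theorem 2** *Let $\Gamma$ be a finitely generated discrete subgroup of $SL_m(\mathbb R)$, and suppose that the action is essentially free. There are a countable class $\mathcal C$ and a constant $c'$ such that $D_n=1$ and $\Delta_n\le e^{c'n}$ a.e. for every $n\ge1$.*

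For free groups more can be said. Let $\Gamma$ be free on $k\ge2$ generators, and put $q=2k-1$. Let $\chi_j$ be the indicator of the set of reduced words of length $j$. The lazy simple random walk has step distribution $\mu=\frac12\chi_0+\frac1{4k}\chi_1$.

The action is *Ramanujan* if the operator $f\mapsto\sum_g\chi_1(g)\,f\circ g$ has norm at most $2\sqrt q$ on functions of mean zero. The Bernoulli shift on $[0,1]^\Gamma$ is Ramanujan, by Kesten's (1959) computation for the regular representation. So are the actions by rotations of the 2-sphere constructed by Lubotzky, Phillips and Sarnak (1986). These examples are essentially free.

**Theorem 3** *Consider the lazy simple random walk on a free group with $k\ge2$ generators.*

*a. If the action is essentially free, there is a countable class $\mathcal C$ such that $D_n=1$ and $\Delta_n\le4|B_n|$ a.e. for every $n\ge1$.*

*b. If the action is Ramanujan, then for every countable class $\mathcal C$, every $n\ge2$ and every $s>0$,*
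$$\delta(\mathcal C)\,P\{\Delta_n\le s|B_n|\}\le46\sqrt s .$$
*In particular, (1) holds whenever $\Delta_n/|B_n|\to0$ in probability.*

Part a also explains the normalization in (2). If $\log\Delta_n$ were divided by $|B_n|$, the resulting condition would be insufficient for every essentially free action of these groups.

In the constructions, a coloring lemma takes the place of the Rokhlin lemma. For a finite set $L\subseteq\Gamma$, call $H\in\mathcal S$ *$L$-sparse* if $|H\cap Lx|\le1$ for every $x$. The graph that joins distinct points $y,y'$ when $y'\in LL^{-1}y$ is Borel and has bounded degree. Kechris, Solecki and Todorcevic (1999) proved that every such graph has a proper Borel coloring with finitely many colors. This gives the following.

**Lemma B** *For every finite set $L\subseteq\Gamma$, there is a finite partition of $\mathcal X$ into $L$-sparse sets.* □

**Proposition 3** *Suppose that the action is essentially free. Let $F_1\subseteq F_2\subseteq\cdots$ be non-empty finite sets with union $\Gamma$. Let $N_n$ be the number of non-empty sets of the form $F_rg\cap B_n$, with $r\ge1$ and $g\in\Gamma$. Then there is a countable class $\mathcal C$ such that, a.e. and for every $n\ge1$,*
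$$D_n=1\qquad\text{and}\qquad\Delta_n\le N_n+|B_n|+n+1 .$$

**Proof:** Remove an invariant null set so that the action is free. For each $r$, partition $\mathcal X$ into finitely many $F_r^{-1}$-sparse sets. List the members of all these partitions as $X_1,X_2,\dots$. Let $r_j$ be the value of $r$ from which $X_j$ came, and write $G_j=F_{r_j}$.

Set $n_0=1$ and proceed in stages. At stage $j$, use Lemma B and the absence of atoms to partition $X_j$ into finitely many *cells*. Each cell is to be $G_j^{-1}B_{n_{j-1}}$-sparse and of measure at most $1/(r_j|G_j|)$. Then choose an integer $n_j>n_{j-1}$ that is at least the total number of cells of stages $1,\dots,j$. Define
$$\mathcal C=\{G_jH:\ j\ge1,\ H\text{ a cell of stage }j\}.$$

Fix $x$ and $n\ge1$. For every $r$, the point $x$ lies in a cell $H$ of some stage $j$ with $r_j=r$. The set $G_jH$ has measure at most $1/r$, and it contains $B_nx$ when $r$ is large. Thus $D_n(x)=1$.

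To count the traces on $B_nx$, choose $j$ with $n_{j-1}\le n<n_j$. There are three cases.

- The stages before $j$ contribute at most $n$ sets.
- A set $G_jH$ of stage $j$ meets $B_nx$ only if $H$ meets $G_j^{-1}B_nx$. The latter is a union of $|B_n|$ sets of the form $G_j^{-1}z$, each containing at most one point of $X_j$. As the cells of stage $j$ are disjoint, this stage contributes at most $|B_n|$ non-empty traces.
- For $i>j$ we have $n<n_{i-1}$, so a cell $H$ of stage $i$ contains at most one point of $G_i^{-1}B_nx$. If it contains none, the trace of $G_iH$ is empty. If it contains the point $gx$, then by freeness the trace is $(G_ig\cap B_n)x$. All these stages together contribute at most $N_n$ non-empty traces.

Adding one for the empty trace completes the proof. □

**Proof of Theorem 2:** Let $F_r=\{h\in\Gamma:\operatorname{tr}(h^Th)\le m+r\}$. These sets contain the identity, are finite by discreteness, and exhaust $\Gamma$. An element $h$ lies in $F_rg$ exactly when
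$$\operatorname{tr}\big(h^Th\,(g^Tg)^{-1}\big)\le m+r ,$$
which is a linear inequality in $h^Th\in\mathbb R^{m^2}$. Half-spaces of $\mathbb R^{m^2}$ have VC dimension $m^2+1$, so the lemma of Sauer (1972) gives $N_n\le(|B_n|+1)^{m^2+1}$. Since $|B_n|\le|B_1|^n$, the theorem follows from Proposition 3. □

**Proof of Theorem 3:** For part a, take $F_r=B_r$. In the tree with vertex set $\Gamma$ and edges $\{g,hg\}$, where $h$ has length one, $B_rg$ is the ball of radius $r$ about $g$. Root the tree at $e$, and write $|g|$ for word length.

Suppose that $g\ne e$, $r\ge1$ and $r>n-|g|+1$, and let $g'$ be the parent of $g$. Then
$$B_rg\cap B_n=B_{r-1}g'\cap B_n .$$
Indeed, any vertex of $B_n$ in the subtree rooted at $g$ is within $n-|g|$ of $g$ and within $n-|g|+1\le r-1$ of $g'$, so it lies in both balls. Every vertex outside that subtree is exactly one step closer to $g'$ than to $g$.

Repeat this reduction as long as possible. If it ends at $g=e$, replace $r$ by $\min\{r,n\}$. This shows that every non-empty intersection can be written with $|g|\le n$ and $0\le r\le n-|g|+1$. Since $|B_j|\ge3|B_{j-1}|$,
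$$N_n\le\sum_{g\in B_n}(n-|g|+2)=|B_n|+\sum_{j=0}^n|B_j|\le\tfrac52|B_n| .$$
Also $n+1\le\frac12|B_n|$ for $n\ge1$. Part a now follows from Proposition 3.

For part b, we apply Proposition 1 to a signed weight built from Chebyshev polynomials, whose connection with spheres in a tree is classical. The convolution identities
$$\chi_1*\chi_1=\chi_2+(q+1)\chi_0,\qquad\chi_1*\chi_j=\chi_{j+1}+q\chi_{j-1}\quad(j\ge2)$$
show that $\xi_n=\chi_n+\chi_{n-2}+\chi_{n-4}+\cdots$ satisfies $\xi_{n+1}=\chi_1*\xi_n-q\,\xi_{n-1}$ for $n\ge1$. Let $\mathsf T_n$ and $\mathsf U_n$ be the Chebyshev polynomials of the first and second kinds. In the group algebra, for $n\ge2$,
$$\xi_n=q^{n/2}\,\mathsf U_n\Big(\frac{\chi_1}{2\sqrt q}\Big),\qquad\xi_n-q\,\xi_{n-2}=2q^{n/2}\,\mathsf T_n\Big(\frac{\chi_1}{2\sqrt q}\Big).$$

The function $\xi_n$ is non-negative and has total mass $1+q+\dots+q^n$. Therefore
$$\nu=\frac{\xi_n-q\,\xi_{n-2}}{q^n+1}$$
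is a weight supported in $B_n$, with $\|\nu\|_1\le(q+1)/(q-1)\le2$. As $|\mathsf T_n|\le1$ on $[-1,1]$, the Ramanujan property gives $\|A_\nu-\Pi\|\le2q^{-n/2}$.

We may assume that $s|B_n|\ge1$, since otherwise the event in question is empty. Proposition 1 with $R=0$, together with the bound $|B_n|\le2q^n$, yields
$$P\{\Delta_n\le s|B_n|\}\cdot ED_\nu\le32\,q^{-n/2}\sqrt{s|B_n|}\le46\sqrt s .$$

It remains to check that $\delta(\mathcal C)\le ED_\nu$. The weight $\nu$ is a polynomial in $\mu$ and has total mass one. Hence $\nu=\chi_0+(\chi_0-\mu)*\rho$, where $\rho$ is another polynomial in $\mu$. Thus
$$\|\mu^{*m}*\nu-\mu^{*m}\|_1\le\|\rho\|_1\,\|\mu^{*m}-\mu^{*(m+1)}\|_1 .$$
The measure $\mu^{*m}$ is a mixture of convolution powers of $\chi_1/(2k)$, with Binomial$(m,1/2)$ weights. So the last norm is at most the $\ell^1$ distance between the Binomial$(m,1/2)$ and Binomial$(m+1,1/2)$ laws, which tends to zero. It follows that $D_m\le A^mD_\nu+o(1)$ uniformly on $\mathcal X$. Integrating and letting $m\to\infty$ gives $\delta(\mathcal C)\le ED_\nu$.

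Finally, if $\Delta_n/|B_n|\to0$ in probability, then $\delta(\mathcal C)\le46\sqrt s$ for every $s>0$, and (1) holds. □

The upper bounds in Theorems 2 and 3 use the geometry of the group. We do not know whether every strongly ergodic action of every finitely generated group admits a counterexample whose index is at most exponential in $n$.
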